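\documentclass[preprint,a4paper,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\A}{\mathcal{A}}
\newcommand{\xs}{x^{\star}}

\begin{document}

\begin{frontmatter}

\title{Network Utility Maximization with Feasible Iterates:\\
A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Akhil and Sundaresan showed that a network can maximize its users' total
utility, without ever violating a capacity constraint, by repeatedly moving a
little towards the proportionally fair allocation for the current payments.
Their proof uses differential inclusions, chain transitive sets, a
classification of spurious rest points, and a limiting argument for dual
variables. We give a proof that uses only concavity, compactness and
one-variable calculus. It rests on one explicit Lyapunov function, whose
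decrease follows from the inequality that defines proportional fairness. The
same construction gives a rate of convergence for a class of utilities that
includes the $\alpha$-fair ones, and extends the theorem to unbounded payments.
\end{abstract}

\end{frontmatter}

\section{Introduction and the main result}

\subsection{Background}

In Kelly's model of rate control \cite{Kelly,KMT}, $n$ users share $m$ links
with capacities $c=(c(l))$. Each user has a nonempty path, and the $0$--$1$
matrix $A$ records which links lie on which path. The feasible flows form the
compact convex set $\A=\{x\ge 0: Ax\le c\}$, which is assumed to have an
interior point. Let $\A_+$ be the set of feasible flows whose coordinates are
all positive.

User $e$ has a strictly concave and increasing utility $w_e$, continuous on
$[0,\infty)$ and differentiable on $(0,\infty)$. Thus $w_e'$ is positive,
continuous and decreasing on $(0,\infty)$; it need not be bounded. To include
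the logarithm, we allow $w_e(0)=\lim_{s\downarrow0}w_e(s)$ to be $-\infty$. The
system problem
\[
 \max_{x\in\A}\; W(x):=\sum_{e=1}^n w_e(x(e))
\]
has a unique solution $\xs$, some of whose coordinates may be zero.

In Kelly's decomposition of this problem, a user who receives rate $s>0$ offers
the payment $p_e(s):=s\,w_e'(s)$. The network, which sees only the payments,
computes the proportionally fair allocation
\begin{equation}\label{eq:T}
 T(x):=\arg\max_{y\in\A}\;\sum_{e=1}^n p_e(x(e))\log y(e).
\end{equation}
For $x\in\A_+$ all payments are positive, so $T(x)$ is a single point of
$\A_+$. Akhil and Sundaresan \cite{AS} proposed the following iteration, with
step sizes $a_k\in(0,1]$.

\begin{algorithm}[\cite{AS}]\label{alg}
Start from any $x^{(0)}\in\A_+$. For $k=0,1,2,\ldots$, the users announce the
payments $p_e(x^{(k)}(e))$ and the network sets
\[
 x^{(k+1)}=x^{(k)}+a_{k+1}\bigl(T(x^{(k)})-x^{(k)}\bigr).
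\]
\end{algorithm}

Since $\A_+$ is convex, every iterate lies in $\A_+$.

\subsection{Two difficulties and the motivation for our work}

The main theorem of \cite{AS} is that $x^{(k)}\to\xs$. Its proof has to deal
with two difficulties, both on the facets where a flow vanishes.
\begin{itemize}
\item There $T$ can be set valued, with no continuous selection.
\item There $T$ can have fixed points other than $\xs$, so the growth of $W$
along the dynamics does not identify the limit.
\end{itemize}
For the first, \cite{AS} passes to a differential inclusion, using Berge's
maximum theorem and three results of Bena\"{\i}m, Hofbauer and Sorin
\cite{BHS}. For the second, it shows that there are finitely many fixed points
and that the iterates converge to one of them. It then bounds the dual
variables and takes limits in the Karush--Kuhn--Tucker conditions. Our aim is
to show that a different Lyapunov function makes all of these steps
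unnecessary.

\subsection{Most relevant related works}

The closest work is \cite{AS}, to which the algorithm and the theorem are due.
We know of no other proof of that theorem. Earlier, La and Anantharam \cite{LA}
studied an iteration that also solves the user and network problems in turn; as
discussed in \cite{AS}, their convergence proof is for a single link.

Our proof borrows two ideas. The first is to obtain a Lyapunov drift by testing
the optimality condition of a fair allocation against one fixed feasible
vector. Bonald and Massouli\'e \cite{BM} did this to prove flow-level
stability. The second is to measure progress by a logarithmic distance weighted
by the unknown optimum. Kullback--Leibler divergences play this role in
Eggermont's work on multiplicative algorithms \cite{Egg} and in Zhang's work on
proportional response dynamics \cite{Zhang}. They do so again in the work of
Cheung, Cole and Tao \cite{CCT} on gross substitutes markets, where bids are
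proportional to quantity times marginal utility, as the payments are here. Our
function \eqref{eq:V} is a variant in which the weight changes with the current
marginal utility and is capped. This lets us work without a substitutes
condition. The arguments that lead from a one-step inequality to convergence,
and to a rate, are standard for first-order methods.

\subsection{The main result}

We prove the theorem of \cite{AS} in the following form.

\begin{thm}\label{thm:main}
Let the utilities be real valued on $[0,\infty)$ or, more generally, let each
payment $p_e(s)$ stay bounded as $s\downarrow0$. If $a_k\to0$ and
$\sum_k a_k=\infty$, then Algorithm~\ref{alg} satisfies $x^{(k)}\to\xs$.
\end{thm}

Real-valued utilities do have bounded payments near zero, because
$p_e(s)\le w_e(s)-w_e(0)$ by concavity. Theorem~1 of \cite{AS} is the case of
real-valued utilities and $a_k=1/(k+1)$. The form above also covers the
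logarithmic utilities and the general step sizes mentioned there. Boundedness
of the payments is used in \cite[Lemma~10]{AS} as well.

\subsection{Organization}

Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{thm:main}. The
remaining material goes beyond that theorem. Section~\ref{sec:rate} gives a
rate of convergence, Section~\ref{sec:conclusion} concludes, and the appendix
removes the condition on the payments.

\section{Proof of Convergence}\label{sec:proof}

Let $G(x):=W(\xs)-W(x)\ge0$ be the optimality gap. We construct a function
$V\ge G$ that tends to zero at $\xs$. We then show that a step of size $a$
lowers $V$ by at least $a\min\{1,G\}$, up to an error $o(a)$ that is uniform
over $\A_+$. The theorem follows directly from this.

\subsection{Preliminaries}

Since $\A$ is compact, $W$ is continuous and $\xs$ is its only maximizer, every
sequence $y^{(j)}$ in $\A$ satisfies
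\begin{equation}\label{eq:gap}
 G(y^{(j)})\to0\quad\Longrightarrow\quad y^{(j)}\to\xs .
\end{equation}

For $x\in\A_+$, write $v=T(x)$ and $r_e=v(e)/x(e)>0$. The objective in
\eqref{eq:T} has a nonpositive derivative at $v$ in the direction of any
$y\in\A$, that is, $\sum_e p_e(x(e))\,(y(e)-v(e))/v(e)\le0$. This is Kelly's
proportional fairness inequality \cite{Kelly}. We write it as
\begin{equation}\label{eq:pf}
 \sum_e \frac{y(e)\,w_e'(x(e))}{r_e}\;\le\;\sum_e p_e(x(e)),
 \qquad y\in\A .
\end{equation}

\subsection{The Lyapunov function}

No feasible rate exceeds $M:=\max_l c(l)$. Put
$K:=1+\sum_e\sup_{0<s\le M}p_e(s)$, which is finite. For $s>0$ and $x\in\A_+$,
define
\begin{equation}\label{eq:V}
 q_e(s):=\min\{\xs(e)\,w_e'(s),\,K\},\qquad
 V(x):=\sum_e\int_{x(e)}^{\xs(e)}\frac{q_e(s)}{s}\,ds .
\end{equation}
If $\xs(e)=0$, then $q_e\equiv0$ and the $e$th term vanishes. Hence
$V(x)\to0$ as $x\to\xs$.

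\begin{lemma}\label{lem:lower}
$V(x)\ge G(x)$ for all $x\in\A_+$.
\end{lemma}

\begin{proof}
For $s\le\xs(e)$, both entries of the minimum in \eqref{eq:V} are at least
$p_e(s)$, so $q_e(s)/s\ge w_e'(s)$. For $s\ge\xs(e)$, we have
$q_e(s)/s\le w_e'(s)$. On whichever side of $\xs(e)$ the rate $x(e)$ lies, the
$e$th integral is therefore at least $w_e(\xs(e))-w_e(x(e))$.
\end{proof}

\subsection{Convergence analysis}

A step of size $a$ multiplies $x(e)$ by $1+a(r_e-1)$. Near a facet, $r_e$ can
be very large. But raising a coordinate never raises $V$, so we may count only
the truncated increment
\[
 d_e:=\min\{r_e-1,\,n\}\in(-1,n].
\]

\begin{lemma}\label{lem:drift}
$\sum_e q_e(x(e))\,d_e\ge\min\{1,G(x)\}$ for all $x\in\A_+$.
\end{lemma}

\begin{proof}
Since $r_e+1/r_e\ge2$ and $n\ge1$, we have $d_e\ge1-1/r_e$. Using
$0\le q_e(s)\le\xs(e)w_e'(s)$ and then \eqref{eq:pf} with $y=\xs$, we get
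\begin{align*}
 \sum_e q_e(x(e))\,d_e
 &\ge\sum_e q_e(x(e))-\sum_e\frac{\xs(e)\,w_e'(x(e))}{r_e}\\
 &\ge\sum_e q_e(x(e))-\sum_e p_e(x(e)).
\end{align*}
If some $q_e(x(e))$ equals $K$, the last expression is at least $1$ by the
choice of $K$. Otherwise it equals $\nabla W(x)\cdot(\xs-x)$, which is at least
$G(x)$ by concavity.
\end{proof}

\begin{lemma}\label{lem:step}
As $a\downarrow0$, uniformly over $x\in\A_+$,
\[
 V\bigl(x+a(T(x)-x)\bigr)\le V(x)-a\min\{1,G(x)\}+o(a).
\]
\end{lemma}

\begin{proof}
Let $x^+=x+a(T(x)-x)$ with $0<a\le 1$. Then $x^+(e)/x(e)\ge1+ad_e>0$. Since
$q_e\ge0$, the substitution $s=t\,x(e)$ gives
\[
 V(x)-V(x^+)=\sum_e\int_{x(e)}^{x^+(e)}\frac{q_e(s)}{s}\,ds
 \;\ge\;\sum_e\int_1^{1+ad_e}\frac{q_e(t\,x(e))}{t}\,dt .
\]
The function $q_e$ is bounded, monotone and continuous on $(0,\infty)$, and
hence uniformly continuous. As $x(e)\le M$, the last integrand tends to
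$q_e(x(e))$ as $t\to1$, uniformly in $x$. As $|d_e|\le n$, the right-hand side
is $a\sum_e q_e(x(e))\,d_e+o(a)$, again uniformly in $x$. Now apply
Lemma~\ref{lem:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $V_k=V(x^{(k)})\ge0$ and fix $\varepsilon\in(0,1)$. By \eqref{eq:gap},
and because $V(x)\to0$ as $x\to\xs$, there is a $\delta\in(0,\varepsilon)$ such
that $V(x)\ge\varepsilon$ implies $G(x)\ge\delta$. From some index $k_0$ on,
the error term in Lemma~\ref{lem:step} is at most $a_{k+1}\delta/2$. So for
$k\ge k_0$,
\begin{align*}
 V_k\ge\varepsilon&\;\Longrightarrow\;V_{k+1}\le V_k-a_{k+1}\delta/2,\\
 V_k<\varepsilon&\;\Longrightarrow\;V_{k+1}<2\varepsilon .
\end{align*}
Since $\sum_k a_k=\infty$, the first implication forces $V_k<\varepsilon$ for
some $k\ge k_0$. The two implications together then keep $V_k$ below
$2\varepsilon$ at all later times. Thus $V_k\to0$. Lemma~\ref{lem:lower} gives
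$G(x^{(k)})\to0$, and \eqref{eq:gap} gives $x^{(k)}\to\xs$.
\end{proof}

\section{Speed of Convergence}\label{sec:rate}

The rate of convergence of the iterates was left open in \cite{AS}. When the
marginal utilities fall no faster than a fixed power, neither the cap nor the
error term is needed, and we obtain a rate. In this section $V$ is defined by
\eqref{eq:V} with $K=\infty$, and the payments may be unbounded.
Lemma~\ref{lem:lower} holds with the same proof.

\begin{thm}\label{thm:rate}
Let $\rho\ge1$ be such that $s^{\rho}w_e'(s)$ is nondecreasing for every $e$,
and let $0<a_k\le1/\rho$ for all $k\ge1$. Then
\[
 G(x^{(k)})\le\frac{V(x^{(0)})}{a_1+\cdots+a_k},\qquad k\ge1 .
\]
\end{thm}

\begin{proof}
Consider a step of size $a\le1/\rho$ from $x$ to $x^+$. By the weighted
arithmetic--geometric mean inequality, $x^+(e)/x(e)=1-a+ar_e\ge r_e^{a}$. Since
$s^{1/a}w_e'(s)$ is nondecreasing, $w_e'(t\,x(e))-t^{-1/a}w_e'(x(e))$ is
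nonnegative for $t\ge1$ and nonpositive for $t\le1$. Hence
\[
 I_e:=\int_{x(e)}^{x^+(e)}\frac{w_e'(s)}{s}\,ds
 \ge w_e'(x(e))\int_1^{r_e^{a}}\frac{dt}{t^{1+1/a}}
 =a\,w_e'(x(e))\Bigl(1-\frac1{r_e}\Bigr).
\]
By \eqref{eq:pf}, $\sum_e y(e)I_e\ge a\,\nabla W(x)\cdot(y-x)$ for every
$y\in\A$. Taking $y=\xs$ gives $V(x)-V(x^+)\ge a\,G(x)$. Taking $y=x$ gives
$W(x^+)\ge W(x)$, because
\[
 w_e(x^+(e))-w_e(x(e))-x(e)I_e
 =\int_{x(e)}^{x^+(e)}\Bigl(1-\frac{x(e)}{s}\Bigr)w_e'(s)\,ds\ge0 .
\]
So $G(x^{(k)})$ is nonincreasing, and
\[
 G(x^{(k)})\sum_{i=1}^k a_i\le\sum_{i=1}^k a_i\,G(x^{(i-1)})
 \le V(x^{(0)})-V(x^{(k)})\le V(x^{(0)}).\qedhere
\]
\end{proof}

For the $\alpha$-fair utilities, where $w_e'(s)$ is proportional to
$s^{-\alpha}$, the constant step $\min\{1,1/\alpha\}$ thus gives a gap of
$O(1/k)$. This is consistent with the constant-step counterexample in
\cite[Appendix~A]{AS}, whose utilities are chosen after the step size.

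\section{Conclusion}\label{sec:conclusion}

The convergence of Algorithm~\ref{alg} follows from the proportional fairness
inequality tested at $\xs$. The guaranteed decrease of $V$ depends only on the
optimality gap, so it does not fade near a spurious rest point. The one-step
estimate is uniform over $\A_+$, so $T$ is never evaluated on a facet where a
flow vanishes, and its continuity is never used. This is why neither of the two
difficulties arises.

\appendix
\section{Unbounded Payments}

We show that Theorem~\ref{thm:main} remains true when $p_e(s)$ is unbounded
near zero, as it is for $w_e(s)=-1/s$. Put $\theta=(n+1)^{-2}$. The gap
$G(\theta\xs)$ is finite, since $\theta\xs$ and $\xs$ have the same zero
coordinates. Define $q_e$ and $V$ by \eqref{eq:V}, now with a finite $K\ge1$
such that
\[
 \theta K\ge G(\theta\xs),\qquad
 K\ge\xs(e)\,w_e'(\xs(e)/2)\quad\text{whenever }\xs(e)>0 .
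\]

\emph{Lemma~\ref{lem:drift} still holds.} Let $u_e=\xs(e)w_e'(x(e))$, and let
$u_f$ be the largest of these numbers. If $u_f\le K$, then $q_e(x(e))=u_e$ for
all $e$, and the earlier proof gives the lower bound $G(x)$. If $u_f>K$, then
\eqref{eq:pf} and the concavity of $W$ give
\[
 \frac{u_f}{r_f}\le\sum_e p_e(x(e))
 \le\theta\sum_e u_e+W(x)-W(\theta\xs)
 \le n\theta u_f+\theta K\le\frac{u_f}{n+1}.
\]
Hence $d_f=n$, and $\sum_e q_e(x(e))\,d_e\ge nK-(n-1)K\ge1$.
Lemma~\ref{lem:step} follows as before.

\emph{A substitute for Lemma~\ref{lem:lower}.} Let $z=(x+\xs)/2$. The cap is
inactive for $s\ge\xs(e)/2$, so the proof of Lemma~\ref{lem:lower} gives
$V(z)\ge G(z)$. Each $q_e(s)/s$ is nonincreasing, so $V$ is convex on the
segment from $x$ to $\xs$, with $V(\xs)=0$. Therefore
$V(x)\ge2V(z)\ge2G(z)\ge0$.

The proof of Theorem~\ref{thm:main} now yields $V_k\to0$ as before. By
\eqref{eq:gap}, $(x^{(k)}+\xs)/2\to\xs$, and so $x^{(k)}\to\xs$.

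\end{document}
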